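\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\hE}{\operatorname{\widehat{\mathbb{E}}}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\myparagraph}[1]{\medskip\emph{#1}}

\title{Heavy-tailed Independent Component Analysis\\ from Pairs of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
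In independent component analysis (ICA) one observes samples of $X=AS$, where $S$ has independent coordinates, and wants to find the columns of $A$. Anderson, Goyal, Nandi and Rademacher proved that this can be done in polynomial time even if the coordinates have only $1+\gamma$ moments. Their proof uses the centroid body, the ellipsoid method, random walks in convex bodies and a robust form of Fourier PCA. We give a short, self-contained proof that uses none of these. It rests on one observation: if $X'$ is an independent copy of $X$, then the second moment matrix of $X-X'$, restricted to the event that $X+X'$ lies in a ball, is finite and equals $ADA^T$ with $D$ diagonal. The resulting algorithm averages explicit functions of pairs of samples and diagonalizes symmetric matrices.
\end{abstract}

\section{Introduction}

Independent component analysis asks us to undo an unknown linear mixing of independent signals \cite{Comon}. An \emph{ICA model} is a random vector $X=AS$, where $A\in\R^{n\times n}$ is invertible and the \emph{sources} $S_1,\dots,S_n$ are independent. From i.i.d.\ samples of $X$ we want the columns $A_i$ of $A$, up to order and sign. The usual approach first uses the covariance matrix to make the columns orthogonal, and then finds the remaining rotation from fourth order statistics \cite{CS,DL,FJK,GVX}. When the sources have heavy tails, neither statistic need exist.

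Anderson, Goyal, Nandi and Rademacher \cite{AGNR} showed that $1+\gamma$ moments are enough. They replace the covariance of $X$ by that of the uniform distribution on the centroid body of $X$. To estimate it, they build a membership oracle for the polar body, convert this into an oracle for the body by the ellipsoid method, and run a random walk. They then damp the orthogonalized data with a Gaussian weight and apply a robust version of the Fourier PCA theorem of \cite{GVX}. Here we obtain the same guarantee by elementary means.

\subsection{Our results}

The running time in \cite{AGNR} depends on a radius $R$, which we define first. For a real random variable $\xi$ and $r>0$, let $K_r(\xi)=\E e^{-\xi^2/r^2}$. The \emph{Gaussian damping} $\xi_r$ is the random variable whose law has density $e^{-x^2/r^2}/K_r(\xi)$ with respect to the law of $\xi$. Call $S$ \emph{$(R,p,\Delta)$-regular} if there are radii $R_1,\dots,R_n\in[1/R,R]$ with
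\begin{equation}\label{eq:regular}
\prod_{i=1}^n K_{R_i}(S_i)\ge p
\qquad\text{and}\qquad
\abs{\cum_4(S_{i,R_i})}\ge\Delta\quad\text{for all } i .
\end{equation}
Here $\cum_4$ is the fourth cumulant and $p,\Delta>0$. A prime on a random variable will always denote an independent copy.

\begin{theorem}[Heavy-tailed ICA]\label{thm:main}
Let $X=AS$ be an ICA model in which the columns of $A$ are unit vectors and $\E\abs{S_i}^{1+\gamma}\le M$ for all $i$, where $0<\gamma\le1\le M$. Suppose that $S$ or $S-S'$ is $(R,p,\Delta)$-regular. There is an algorithm that takes samples of $X$ and the numbers $\gamma$, $M$, $0<s_m\le\sigma_{\min}(A)$ and $\eps,\delta>0$, and with probability at least $1-\delta$ does the following. It outputs $b_1,\dots,b_n$ such that
\[
\norm{A_i-\alpha_i b_{\pi(i)}}\le\eps\quad\text{for all } i,
\]
for some signs $\alpha_i$ and some permutation $\pi$, and it uses $\poly(n,M,1/s_m,R,1/p,1/\Delta,1/\eps,1/\delta)$ time and samples. The polynomial has degree $O(1/\gamma)$.
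\end{theorem}

The algorithm is not told $R$, $p$ or $\Delta$. If $\gamma>1$, use the theorem with $\gamma=1$. The non-Gaussianity hypothesis of \cite{AGNR} is that $\abs{\cum_4(S_i)}\ge\Delta$ whenever $S_i$ has a fourth moment. It implies that $S$ is $(R,1/2,\Delta/2)$-regular for all large $R$ (Proposition~\ref{prop:large}).

Theorem~\ref{thm:main} gives the full guarantee of \cite[Theorem~1]{AGNR}, with a different algorithm. The radius in that theorem is one at which damping keeps mass $p=1/2$ (or $1/\poly(n)$) and leaves cumulants $\Omega(\Delta/n^4)$; see \cite[Section~10]{AGNR}. This is \eqref{eq:regular} with equal radii. The proof there imposes the two conditions after symmetrization and orthogonalization. The latter multiplies each source by its own factor $c_i\in[1/(n+1),n+1]$ and leaves a nearly orthogonal mixing matrix $\hat A$. We allow $S-S'$ and unequal radii so as to cover this reading too. Indeed, with $R_i=R/c_i$ the cumulants change by a factor of at most $(n+1)^4$, and the product in \eqref{eq:regular} is at least $p^2$, by $\norm{\hat Ax}^2\ge\norm{x}^2/2$ and Jensen's inequality. We do not need absolute continuity, the normalization $\E\abs{S_i}=1$, or a bound on $\sigma_{\max}(A)$.

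The second phase of the algorithm, used alone, also recovers \cite[Theorem~2]{AGNR}.

\begin{theorem}\label{thm:unitary}
If $A^TA=I$, then Theorem~\ref{thm:main} holds with no moment assumption, and with $\poly(n,R,1/p,1/\Delta,1/\eps,1/\delta)$ time and samples.
\end{theorem}

\myparagraph{Idea of the algorithm.}
Take the samples in pairs. Exchanging $S_i$ with $S_i'$ preserves the joint law, fixes $X+X'$, and changes the sign of $S_i-S_i'$. Hence
\begin{equation}\label{eq:idea}
\E\bigl[\omega(X+X')\,(X-X')(X-X')^T\bigr]=ADA^T,\qquad D\text{ diagonal},
\end{equation}
for \emph{every} weight $\omega$ for which the expectation exists. So the weight can be chosen without knowing anything about $A$. We choose the indicator of a ball. Since
\[
\norm{X-X'}^2=\norm{X+X'}^2-4\inner{X}{X'},
\]
the integrand is then at most a constant plus $4\norm X\norm{X'}$. A product of two independent factors has as many moments as the factors do. Thus \eqref{eq:idea} can be estimated by a plain average, and it can take the place of the covariance matrix. This replaces all of the convex geometry.

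\myparagraph{Finding the rotation.}
Once the columns are orthogonal we damp both samples and take $\omega$ to be a random quadratic polynomial. The eigenvalues of \eqref{eq:idea} are linear in $\omega$, so their differences are Gaussian random variables, and a nonzero cumulant gives them a nonzero variance. Orthogonalization rescales the sources, so a single damping radius may not suit them all. However, the largest of their radii suits one source and keeps enough mass. We therefore find one column, project it out and repeat. The exchange symmetry cancels the first order error of the projection.

\myparagraph{Previous work related to our proof.}
Gaussian damping, and the use of sign symmetries to orthogonalize heavy-tailed data, come from \cite{AGNR}. In \cite{AGNR17} the same authors simplify the first phase in two ways. One keeps the centroid body and solves a linear program for each sample. The other uses the divergent empirical covariance (see also \cite{CB}), whose conditioning can worsen as the sample grows; like our argument, it relies on the moments of products of independent variables. Both hand the damped data to an existing ICA algorithm. Our orthogonalizer comes from a fixed, explicit expectation, and we prove both phases.

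Scatter matrices of the differences $X-X'$ are an established tool in ICA \cite{OSE}, with weights that depend on the difference. For $\omega(y)=e^{i\inner uy}$ and finite variances, \eqref{eq:idea} is a multiple of the Hessian of the second characteristic function used in \cite{Yeredor,GVX}. Detecting non-Gaussianity through the dependence between sums and squared differences is classical \cite{Lukacs}. We do not know of an earlier use of a cutoff on the sum to control heavy tails. Our second phase is a variant of the cumulant matrix method \cite{CS} with deflation \cite{DL,FJK}. Splitting at a large eigenvalue gap is used in \cite{VX}, and second order bounds on deflation errors appear in \cite{AGHKT,VX}. We use no result of these papers as a black box.

\myparagraph{Organization.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:exchange} states the symmetry. Sections~\ref{sec:orth} and~\ref{sec:damp} treat the two phases. Section~\ref{sec:large} shows that a suitable $R$ exists, and Section~\ref{sec:together} proves the two theorems.

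\section{Preliminaries}\label{sec:prelim}

We write $\norm\cdot$ for the Euclidean and spectral norms and $\norm\cdot_F$ for the Frobenius norm. As in \cite{AGNR}, algorithms compute with real numbers.

A single parameter $L\ge100$ will bound all the others. We say \emph{$L$-regular} for $(L,1/L,1/L)$-regular, and we write $a\lesssim b$ if $a\le L^cb$ for an absolute constant $c$. The working accuracy is $\eta(L)=L^{-C}$, where $C$ is a large absolute constant. No exponent hidden in $\lesssim$ depends on $C$. So, by choosing $C$ last, we may assume that a quantity $\lesssim\sqrt{\eta(L)}$ is below any given fixed power of $1/L$. We make no attempt to optimize exponents.

If $\xi$ has a fourth moment and $u=\xi-\E\xi$, then $\cum_4(\xi)=\E u^4-3(\E u^2)^2$. Expanding gives
\begin{equation}\label{eq:cum}
2\cum_4(\xi)=\E(\xi-\xi')^4-3\bigl(\E(\xi-\xi')^2\bigr)^2,
\qquad\text{so}\qquad \abs{\cum_4(\xi)}\le\E(\xi-\xi')^4 .
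\end{equation}

We need two standard facts about symmetric matrices $\Psi_1,\Psi_2$. By Weyl's inequality, their sorted eigenvalues differ by at most $\norm{\Psi_1-\Psi_2}$. Also, if $g$ is $\ell$-Lipschitz on an interval containing both spectra, then
\begin{equation}\label{eq:lip}
\norm{g(\Psi_1)-g(\Psi_2)}_F\le\ell\,\norm{\Psi_1-\Psi_2}_F ,
\end{equation}
because $\abs{u^T(g(\Psi_1)-g(\Psi_2))v}\le\ell\,\abs{u^T(\Psi_1-\Psi_2)v}$ for eigenvectors $u$ of $\Psi_1$ and $v$ of $\Psi_2$.

\begin{lemma}[Mean estimation]\label{lem:mean}
Let $\E\abs\xi^{1+\gamma}\le m$, where $0<\gamma\le1\le m$. The average $\bar\xi$ of $N$ independent copies of $\xi$ satisfies $\E\abs{\bar\xi-\E\xi}\le3mN^{-\gamma/2}$.
\end{lemma}
\begin{proof}
The part $\xi\mathbf 1[\abs\xi\le N]$ has second moment at most $mN^{1-\gamma}$, so it contributes at most $(mN^{-\gamma})^{1/2}$. The rest has first absolute moment at most $mN^{-\gamma}$, and contributes at most twice that.
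\end{proof}

\section{The exchange symmetry}\label{sec:exchange}

\begin{lemma}\label{lem:exchange}
Let $S$ have independent coordinates and let $U=S-S'$. Changing the signs of any fixed set of coordinates of $U$ preserves the joint law of $(U,S+S')$. In particular, if $\omega$ is a function of $S+S'$ and $\abs{U_1},\dots,\abs{U_n}$ with $\E\abs\omega\norm U^2<\infty$, then $\E[\omega\,UU^T]$ is diagonal.
\end{lemma}
\begin{proof}
Exchanging $S_i$ and $S_i'$ preserves the law of $(S,S')$. It negates $U_i$, and it fixes $S+S'$ and every other $U_j$. Hence $\E[\omega U_iU_j]=-\E[\omega U_iU_j]$ for $i\ne j$.
\end{proof}

\section{Orthogonalization via pairs with bounded sum}\label{sec:orth}

Define
\[
H=(X-X')(X-X')^T\,\mathbf 1\bigl[\norm{X+X'}\le L^{10}\bigr],\qquad \Sigma=\E H .
\]

\begin{algorithm}[H]
\caption{Orthogonalization}\label{alg:orth}
\begin{algorithmic}[1]
\Require Samples of $X$, parameters $L$ and $\gamma$, accuracy $\tau$.
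\Ensure An orthogonalizing matrix $B$, unless the algorithm gives up.
\State Let $\tilde\Sigma$ be the average of $H$ over $N=\lceil(L^{44}/\tau)^{2/\gamma}\rceil$ independent pairs.
\State If $\tilde\Sigma$ has an eigenvalue below $L^{-9}$, give up. Otherwise return $B=\tilde\Sigma^{-1/2}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness of Algorithm~\ref{alg:orth}]\label{thm:orth}
Let $X=AS$ be an ICA model with unit columns in which $n$, $1/\sigma_{\min}(A)$ and all $\E\abs{S_i}^{1+\gamma}$ are at most $L$. Then:
\begin{enumerate}
\item[(a)] $\Sigma=ADA^T$, where $D=\diag(d_1,\dots,d_n)$, $d_i\ge0$ and $\sum_i d_i=\tr\Sigma\le L^{21}$;
\item[(b)] $\norm{\tilde\Sigma-\Sigma}_F\le\tau$ with probability at least $1-1/L$;
\item[(c)] if $S$ is $L$-regular, then every $d_i\ge L^{-6}$, and hence $\Sigma\succeq L^{-8}I$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\norm X\le\sum_i\abs{S_i}$, we have $(\E\norm X^{1+\gamma})^{1/(1+\gamma)}\le L^2$. Also $\norm H_F=\tr H\le L^{20}+4\norm X\norm{X'}$. By independence,
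\[
\bigl(\E\norm H_F^{1+\gamma}\bigr)^{1/(1+\gamma)}\le L^{20}+4L^4\le2L^{20}.
\]
Lemma~\ref{lem:exchange} now gives (a), with $d_i=\E\bigl[U_i^2\,\mathbf 1[\norm{X+X'}\le L^{10}]\bigr]$. Applying Lemma~\ref{lem:mean} to each entry with $m=4L^{40}$ gives $\E\norm{\tilde\Sigma-\Sigma}_F\le12L^{42}N^{-\gamma/2}\le\tau/L$. Markov's inequality gives (b).

For (c), apply \eqref{eq:cum} to $S_{i,R_i}$. As $K_{R_i}(S_i)\ge1/L$, $R_i\le L$ and $S_i^2+S_i'^2\ge U_i^2/2$, we get
\[
L^{-3}\le\E\bigl[U_i^4e^{-U_i^2/(2L^2)}\bigr]\le\E\min(L^2U_i^2,\,3L^4)
\le L^2d_i+3L^4\Pr\bigl[\norm{X+X'}>L^{10}\bigr].
\]
The last probability is at most $2L^{-8}$, so $d_i\ge L^{-5}-6L^{-6}\ge L^{-6}$.
\end{proof}

\section{Gaussian damping of pairs}\label{sec:damp}

In this section $Z=OT$ is an ICA model whose columns $o_1,\dots,o_n$ are orthonormal, $n\le L$, and $\eta=\eta(L)$. We assume no moments. Put
\[
V=(Z-Z')/\sqrt2,\qquad Y=(Z+Z')/\sqrt2,\qquad V_j=\inner V{o_j},\qquad Y_j=\inner Y{o_j}.
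\]
For an orthogonal projection $P$, a number $t\in[0,L^2]$ and a matrix $G\in\R^{(n+1)\times(n+1)}$, define
\begin{gather*}
w_{P,t}(z)=\exp\bigl(-\norm z^2/L^2-t\norm{Pz}^2\bigr),\qquad
f_G(y)=\begin{pmatrix}1\\y\end{pmatrix}^{T}G\begin{pmatrix}1\\y\end{pmatrix},\\
\Phi_{P,t,G}(Z,Z')=f_G(Y)\,w_{P,t}(Y)\,w_{P,t}(V)\,(PV)(PV)^T .
\end{gather*}
We will use repeatedly that $(1+\norm z)^ke^{-\norm z^2/L^2}\lesssim1$ for each fixed $k$. For instance, if $\norm G_F\le L^3$, then the function $\Phi_{P,t,G}$ and its gradient have norm $\lesssim1$ everywhere.

\begin{algorithm}[H]
\caption{Recovering the rotation}\label{alg:rot}
\begin{algorithmic}[1]
\Require Parameter $L$, samples of a random vector $\tilde Z$ with $\E\norm{\tilde Z-Z}\le\eta$.
\Ensure Orthonormal vectors $x_1,\dots,x_n$, unless the algorithm gives up.
\State $P\gets I$.
\For{$k=1,\dots,n$}
\State Draw $G$ with independent standard Gaussian entries.
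\State For each $t\in\eta\mathbb Z\cap[0,L^2]$, average $\Phi_{P,t,G}(\tilde Z,\tilde Z')$ over $\lceil\eta^{-4}\rceil$ fresh pairs.
\State Regard each average as an operator $\Psi_t$ on the range of $P$.
\State Find a $\Psi_t$ with a simple eigenvalue $\nu$ at distance $\ge L^{-10}$ from its other eigenvalues.
\State If there is none, give up. Otherwise let $x_k$ be a unit eigenvector for $\nu$.
\State $P\gets P-x_kx_k^T$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness of Algorithm~\ref{alg:rot}]\label{thm:rot}
Algorithm~\ref{alg:rot} uses $L^{O(1)}$ time and samples. With probability at least $1-1/L$, both of the following hold.
\begin{enumerate}
\item[(a)] If it does not give up, then $\norm{x_i-o_i}\le3\sqrt\eta$ for all $i$, after reordering and changing signs.
\item[(b)] If $T$ is $L$-regular, then it does not give up.
\end{enumerate}
\end{theorem}

Two lemmas describe a single round. Let $J\subseteq\{1,\dots,n\}$ be nonempty; it will index the columns not yet found. Let $\Pi=\sum_{j\in J}o_jo_j^T$, and for $j\in J$ put
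\[
\lambda_j(P,t,G)=\E\bigl[f_G(Y)\,w_{P,t}(Y)\,w_{\Pi,t}(V)\,V_j^2\bigr].
\]
The first lemma shows that one of these numbers is isolated when $P=\Pi$. The second shows that they are nearly the eigenvalues of $\E\Phi_{P,t,G}(Z,Z')$ when $P$ is near $\Pi$.

\begin{lemma}\label{lem:gap}
If $T$ is $L$-regular, then there are $i\in J$ and $t_*\in[0,L^2]$ such that, with probability at least $1-4L^{-3}$ over $G$,
\[
\abs{\lambda_i(\Pi,t_*,G)-\lambda_j(\Pi,t_*,G)}\ge2L^{-10}\quad\text{for all } j\in J\setminus\{i\}.
\]
\end{lemma}
\begin{proof}
Let $R_1,\dots,R_n$ be the radii of $T$. Choose $i\in J$ with $R_i$ largest, and set $t_*=R_i^{-2}-L^{-2}$ and $w=w_{\Pi,t_*}$. The weight $w(Z)$ damps $T_j$ at radius $R_i$ if $j\in J$, and at radius $L$ otherwise. In both cases the radius is at least $R_j$, so $K=\E w(Z)\ge1/L$.

Let $\hE$ denote expectation after reweighting by $w(Z)w(Z')/K^2$. Under $\hE$ the $2n$ variables $T_j,T_j'$ are still independent, and $T_i,T_i'$ have the law of $T_{i,R_i}$. The parallelogram law gives $w(Y)w(V)=w(Z)w(Z')$, so
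\[
\lambda_j(G):=\lambda_j(\Pi,t_*,G)=K^2\hE[f_G(Y)V_j^2].
\]
Let $\mu$ and $\sigma^2$ be the mean and variance of $Y_i$ under $\hE$. Let $G_*$ be the symmetric matrix with $f_{G_*}(y)=(\inner y{o_i}-\mu)^2-\sigma^2$. Then
\[
\norm{G_*}_F\le1+\mu^2+\sigma^2\le1+2\hE T_i^2\le1+2R_i^2/(eK)\le L^3 .
\]
By independence, $\lambda_j(G_*)=0$ for $j\ne i$. Writing $u,u'$ for $T_i,T_i'$ centered under $\hE$, we have
\[
\lambda_i(G_*)=K^2\Bigl(\tfrac14\hE(u^2-u'^2)^2-\sigma^4\Bigr)=\tfrac12K^2\cum_4(T_{i,R_i}),
\]
which is at least $L^{-3}/2$ in absolute value. So for $j\ne i$ the linear functional $\lambda_i-\lambda_j$ has norm at least $L^{-6}/2$. Its value at $G$ is a centered Gaussian with at least this standard deviation, and it lies in $[-2L^{-10},2L^{-10}]$ with probability at most $4L^{-4}$. Take a union bound over $j$.
\end{proof}

For a projection $P$ of rank $\abs J$, let $\theta^2=\sum_{j\in J}\norm{o_j-Po_j}^2$. Since $\sum_{j=1}^n\norm{Po_j}^2=\abs J$,
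\begin{equation}\label{eq:theta}
\sum_{j\notin J}\norm{Po_j}^2=\theta^2\qquad\text{and}\qquad\norm{P-\Pi}_F^2=2\theta^2 .
\end{equation}

\begin{lemma}\label{lem:diag}
If $\theta<1$, then the range of $P$ has an orthonormal basis $(q_j)_{j\in J}$ with $\norm{q_j-Po_j}\le\theta^2$ such that, for all $t\in[0,L^2]$ and $\norm G_F\le L^3$,
\[
\Bigl\lVert\,\E\Phi_{P,t,G}(Z,Z')-\sum_{j\in J}\lambda_j(P,t,G)\,q_jq_j^T\Bigr\rVert\lesssim\theta^2 .
\]
\end{lemma}
\begin{proof}
The Gram matrices of $(Po_j)_{j\in J}$ and $(o_j-Po_j)_{j\in J}$ add up to $I$, and the second has trace $\theta^2$. So the matrix with columns $Po_j$, $j\in J$, has its singular values in $[1-\theta^2,1]$. Replacing them by $1$ moves the matrix by at most $\theta^2$ in spectral norm. Let the $q_j$ be the new columns.

Set $a=\sum_{j\in J}V_jq_j$ and $b=\sum_{j\notin J}V_jPo_j$. Then $\norm{PV-a-b}\le\theta^2\norm V$, and $\norm b\le\theta\norm V$ by \eqref{eq:theta}. Write $\Phi_{P,t,G}=\omega F(PV)$, where
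\[
\omega=f_G(Y)\,w_{P,t}(Y)\,e^{-\norm V^2/L^2},\qquad F(v)=vv^Te^{-t\norm v^2}.
\]
The first two derivatives of $F$ are $\lesssim(1+\norm V)^4$ on the ball of radius $\norm V$, which contains $a$ and $PV$. By Taylor's theorem,
\[
\norm{F(PV)-F(a)-\mathrm dF_a(b)}\lesssim\theta^2(1+\norm V)^6 .
\]
Multiply by $\omega$ and take expectations. The error is $\lesssim\theta^2$, since $\abs\omega(1+\norm V)^6\lesssim1$.

Now apply Lemma~\ref{lem:exchange} to $T$. Negating the $V_j$ with $j\notin J$ fixes $\omega$ and $a$ and negates $b$, so $\E[\omega\,\mathrm dF_a(b)]=0$. Since $\norm a=\norm{\Pi V}$, the weight $\omega e^{-t\norm a^2}$ depends only on $Y$ and the $\abs{V_j}$. Hence $\E[\omega F(a)]=\sum_{j\in J}\lambda_j(P,t,G)q_jq_j^T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rot}]
The cost is clear. We show by induction that round $k$ starts with a set $J$ such that $\abs J=\operatorname{rank}P$ and $\theta^2\le(k-1)\eta/n$. Initially $J=\{1,\dots,n\}$ and $\theta=0$.

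\emph{The random events.} Condition on the earlier rounds. By Markov's inequality, $\norm G_F\le L^3$ except with probability $4L^{-4}$. For such $G$, the function $\Phi_{P,t,G}$ is bounded and Lipschitz with constants $\lesssim1$. So using $\tilde Z$ in place of $Z$ moves its mean by $\lesssim\eta$. By Chebyshev's inequality, each average is within $\eta$ of its mean except with probability $\lesssim\eta^2$, and there are $\lesssim1/\eta$ averages. Together with Lemma~\ref{lem:diag}, this gives
\begin{equation}\label{eq:close}
\Bigl\lVert\Psi_t-\sum_{j\in J}\lambda_j(P,t,G)\,q_jq_j^T\Bigr\rVert\lesssim\eta\quad\text{for all $t$ in the grid}.
\end{equation}
If $T$ is $L$-regular, we also require the event of Lemma~\ref{lem:gap}. These events fail with probability at most $6L^{-3}$ in each round, hence at most $1/L$ overall. Assume that they hold.

\emph{An accepted vector is accurate.} Suppose the round accepts the eigenvalue $\nu$ of $\Psi_t$, and write $\lambda_j=\lambda_j(P,t,G)$. By \eqref{eq:close} and Weyl's inequality, there is $i\in J$ such that $\abs{\nu-\lambda_j}\ge L^{-10}/2$ for all $j\in J\setminus\{i\}$. Applying the matrix in \eqref{eq:close} to $x_k$ gives $\abs{\nu-\lambda_j}\,\abs{\inner{x_k}{q_j}}\lesssim\eta$. Therefore
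\[
\abs{\inner{x_k}{o_j}}=\abs{\inner{x_k}{Po_j}}\le\abs{\inner{x_k}{q_j}}+\theta^2\lesssim\eta
\qquad(j\in J\setminus\{i\}).
\]
Remove $i$ from $J$. When $P$ is updated, $\theta^2$ grows by at most $\sum_{j\in J\setminus\{i\}}\inner{x_k}{o_j}^2\lesssim\eta^2$, which is below $\eta/n$. This completes the induction.

The matrix $x_kx_k^T-o_io_i^T$ is the difference between the old and new values of $P-\Pi$. By \eqref{eq:theta},
\[
\min_\pm\norm{x_k\pm o_i}\le\norm{x_kx_k^T-o_io_i^T}_F\le2\sqrt{2\eta},
\]
which proves (a).

\emph{Some vector is accepted.} Let $T$ be $L$-regular, and let $t$ be a grid point within $\eta$ of the $t_*$ of Lemma~\ref{lem:gap}. On passing from $(\Pi,t_*)$ to $(P,t)$, the exponent $t\norm{PY}^2+t\norm{\Pi V}^2$ in the definition of $\lambda_j$ changes by $\lesssim\sqrt\eta\,(\norm Y^2+\norm V^2)$, by \eqref{eq:theta}. Since $e^{-x}$ is $1$-Lipschitz for $x\ge0$, each $\lambda_j$ changes by $\lesssim\sqrt\eta$. By Lemma~\ref{lem:gap}, \eqref{eq:close} and Weyl's inequality, $\Psi_t$ has a simple eigenvalue at distance at least $L^{-10}$ from the others. This proves (b).
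\end{proof}

\section{The fourth cumulant at large radii}\label{sec:large}

This section serves only to show that $R$ is finite under the hypothesis of \cite{AGNR}. The divergence of the damped cumulant was proved there for symmetric sources.

\begin{proposition}\label{prop:large}
Suppose that $\abs{\cum_4(S_i)}\ge\Delta>0$ for every $i$ with $\E S_i^4<\infty$. Then $S$ is $(R,1/2,\Delta/2)$-regular for all large $R$, with every $R_i=R$.
\end{proposition}
\begin{proof}
Let $R\to\infty$. By dominated convergence $K_R(S_i)\to1$, and $\cum_4(S_{i,R})\to\cum_4(S_i)$ if $\E S_i^4<\infty$. Otherwise let $W=S_{i,R}-S_{i,R}'$. Since $\E(S_i-S_i')^4=\infty$, monotone convergence gives $\E W^4\to\infty$. Fix $a$ with $\Pr[\abs{S_i-S_i'}>a]\le1/48$. Once $K_R(S_i)\ge1/2$ we have $\Pr[\abs W>a]\le1/12$, so $\E W^2\le a^2+(\E W^4/12)^{1/2}$ by Cauchy--Schwarz. By \eqref{eq:cum}, $2\cum_4(S_{i,R})\ge\frac12\E W^4-6a^4\to\infty$.
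\end{proof}

\section{Putting the two phases together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L\ge L_0=\max\{100,n,4M,1/s_m,1/\eps,8/\delta\}$ and $\eta=\eta(L^{43})$. A \emph{trial} runs Algorithm~\ref{alg:orth} with parameter $L$ and $\tau=\eta^2$. It then runs Algorithm~\ref{alg:rot} with parameter $L^{43}$ on fresh samples of $\tilde Z=BX$. If neither gives up, it outputs $b_k=B^{-1}x_k/\norm{B^{-1}x_k}$ for $k=1,\dots,n$. A trial costs $L^{O(1/\gamma)}$. We claim that, with probability at least $1-2/L$, any output is $\eps$-accurate, and there is an output if $S$ is $L$-regular.

Assume the event of Theorem~\ref{thm:orth}(b), and suppose that Algorithm~\ref{alg:orth} returns $B$. The spectra of $\Sigma$ and $\tilde\Sigma$ then lie in $[L^{-10},L^{22}]$, so \eqref{eq:lip} gives
\[
\norm{B-\Sigma^{-1/2}}\lesssim\eta^2,\qquad\norm{B^{-1}-\Sigma^{1/2}}\lesssim\eta^2 .
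\]
Since $\Sigma=ADA^T$, the matrix $O=\Sigma^{-1/2}AD^{1/2}$ is orthogonal, and $Z=\Sigma^{-1/2}X$ equals $OT$ with $T=D^{-1/2}S$. As $\E\norm X\le L^2$, we have $\E\norm{BX-Z}\le\eta$. So Theorem~\ref{thm:rot} applies; assume its event as well.

The vector $\Sigma^{1/2}o_i=\sqrt{d_i}\,A_i$ has length at least $L^{-5}$. If there is an output then, up to order and signs, $\norm{B^{-1}x_i-\Sigma^{1/2}o_i}\lesssim\sqrt\eta$. Normalizing gives $\norm{b_i-A_i}\lesssim\sqrt\eta$, which is below $1/L\le\eps$.

If $S$ is $L$-regular, then Theorem~\ref{thm:orth} shows that Algorithm~\ref{alg:orth} does not give up and that $L^{-6}\le d_i\le L^{21}$. Dividing $S_i$ and $R_i$ by $\sqrt{d_i}$ preserves $K_{R_i}(S_i)$ and divides the damped cumulant by $d_i^2$. Hence $T$ is $L^{43}$-regular, and Algorithm~\ref{alg:rot} does not give up either. This proves the claim.

The claim also applies to the ICA model $X-X'=A(S-S')$, whose sources have $(1+\gamma)$-moments at most $4M$. For $L=L_0,2L_0,4L_0,\dots$, run one trial on $X$ and one on $X-X'$, and stop at the first output. The failure probabilities sum to at most $8/L_0\le\delta$. If no failure occurs, the output is $\eps$-accurate, and it appears at the latest at the first $L\ge\max\{R,1/p,1/\Delta\}$. The total cost is therefore $\max\{L_0,R,1/p,1/\Delta\}^{O(1/\gamma)}$.
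\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unitary}]
Use the same doubling from $L_0=\max\{100,n,1/\eps,8/\delta\}$. A trial now consists of Algorithm~\ref{alg:rot} alone, with $\tilde Z=Z$ equal to $X$ or to $X-X'$. Theorem~\ref{thm:rot} gives the result.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGHKT} A.~Anandkumar, R.~Ge, D.~Hsu, S.~M. Kakade and M.~Telgarsky. Tensor decompositions for learning latent variable models. \emph{J. Mach. Learn. Res.} 15 (2014), 2773--2832.

\bibitem{AGNR} J.~Anderson, N.~Goyal, A.~Nandi and L.~Rademacher. Heavy-tailed independent component analysis. \emph{FOCS}, 2015. arXiv:1509.00727.

\bibitem{AGNR17} J.~Anderson, N.~Goyal, A.~Nandi and L.~Rademacher. Heavy-tailed analogues of the covariance matrix for ICA. \emph{AAAI}, 2017. arXiv:1702.06976.

\bibitem{CS} J.-F. Cardoso and A.~Souloumiac. Blind beamforming for non-Gaussian signals. \emph{IEE Proceedings F} 140 (1993), 362--370.

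\bibitem{CB} A.~Chen and P.~J. Bickel. Consistent independent component analysis and prewhitening. \emph{IEEE Trans. Signal Process.} 53 (2005), 3625--3632.

\bibitem{Comon} P.~Comon. Independent component analysis, a new concept? \emph{Signal Processing} 36 (1994), 287--314.

\bibitem{DL} N.~Delfosse and P.~Loubaton. Adaptive blind separation of independent sources: a deflation approach. \emph{Signal Processing} 45 (1995), 59--83.

\bibitem{FJK} A.~Frieze, M.~Jerrum and R.~Kannan. Learning linear transformations. \emph{FOCS}, 1996, 359--368.

\bibitem{GVX} N.~Goyal, S.~Vempala and Y.~Xiao. Fourier PCA and robust tensor decomposition. \emph{STOC}, 2014.

\bibitem{Lukacs} E.~Lukacs. A characterization of the normal distribution. \emph{Ann. Math. Statist.} 13 (1942), 91--93.

\bibitem{OSE} H.~Oja, S.~Sirki\"a and J.~Eriksson. Scatter matrices and independent component analysis. \emph{Austrian J. Statist.} 35 (2006), 175--189.

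\bibitem{VX} S.~Vempala and Y.~Xiao. Max vs min: tensor decomposition and ICA with nearly linear sample complexity. \emph{COLT}, 2015. arXiv:1412.2954.

\bibitem{Yeredor} A.~Yeredor. Blind source separation via the second characteristic function. \emph{Signal Processing} 80 (2000), 897--902.

\end{thebibliography}
\end{document}
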